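\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}

\title{Existence and non-existence of time optimal control regions
for the heat equation with multiple impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We steer the heat equation into a ball centered at the origin by impulses of norm at most $M$ at prescribed instants, and we choose the control regions, under a bound on their measure, so as to minimize the time. We determine exactly for which $M$ optimal regions exist. If the optimized time is not an impulse instant, they exist, and those that act are unique. Each plateau of the optimized time, however, begins with a nondegenerate half-open interval on which there are no optimal regions; on the rest of the plateau they exist. On the half-open interval, a bound $P$ on the perimeters causes a delay of exact order $P^{-2}$, except at the left end point, where the order is $P^{-2}\log P$. In one dimension we find the constant at that point. As $M$ increases to that point, the perimeter of the last optimal region blows up at least like the distance to the power $-2/3$.
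\end{abstract}

\section{Introduction}

Minimal time control of the heat equation by impulses was studied in \cite{DWZ} for one impulse and in \cite{HY,XY} for several. Xin and Yan \cite{XY} let each impulse act on its own region. They found that the minimal time, as a function of the control bound, can have plateaus on which it equals an impulse instant. In these works the regions are part of the data. Here we only bound their measure, and we ask which regions give the shortest time.

\subsection{Formulation of the Problem}

Let $\Omega\subset\R^N$ be a bounded connected open set with $C^2$ boundary, $e^{\Delta t}$ its Dirichlet heat semigroup and $\lambda_1$ its first eigenvalue. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $B_r(0)$ for the inner product, the norm and the closed ball of radius $r>0$ in $L^2(\Omega)$. Fix $y_0\in L^2(\Omega)$, instants $0=\tau_0<\tau_1<\tau_2<\cdots$ tending to infinity, and a number $m\in(0,|\Omega|)$. Let $\mathcal O$ be the set of sequences $\omega=(\omega_j)_{j\ge1}$ of nonempty open subsets of $\Omega$ with $|\omega_j|\le m$. Let $\mathcal U_M$ be the set of sequences $u=(u_j)_{j\ge1}$ with $\|u_j\|\le M$. The heat equation with initial state $y_0$ and jumps $y(\tau_j)=y(\tau_j^-)+\chi_{\omega_j}u_j$ has the solution
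\begin{equation*}
y(t)=y(t;\omega,u)=e^{\Delta t}y_0+\sum_{j\ge1,\ \tau_j\le t}e^{\Delta(t-\tau_j)}\chi_{\omega_j}u_j .
\end{equation*}
The minimal time of \cite{XY} is
\[
t^*(M;\omega):=\inf\{t:\ y(t;\omega,u)\in B_r(0)\text{ for some }u\in\mathcal U_M\}.
\]
This infimum is attained by some control \cite[Lemma 2.1]{XY}. Our problem is
\[
({\rm RP})_M\qquad \widehat t(M):=\inf_{\omega\in\mathcal O}t^*(M;\omega),\qquad M>0.
\]
We use the following terms.
\begin{itemize}
\item[(i)] A minimizer of $({\rm RP})_M$ is a sequence of \emph{optimal regions}.
\item[(ii)] The \emph{optimized minimal norm} $\widehat N(T)\in[0,+\infty]$ is the infimum of all $M$ such that $y(T;\omega,u)\in B_r(0)$ for some $\omega\in\mathcal O$ and $u\in\mathcal U_M$.
\item[(iii)] $\widehat t_P(M)$ is the infimum of $t^*(M;\omega)$ over those $\omega\in\mathcal O$ with $\Per(\omega_j)\le P$ for all $j$. Here $\Per$ is the perimeter in $\R^N$ in the sense of De Giorgi. For $N=1$ it is twice the number of intervals.
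\end{itemize}
Let $\gamma$ be the first time at which $e^{\Delta t}y_0\in B_r(0)$. We assume throughout that $\gamma>\tau_1$, and we let $k_0$ be the number of instants in $(0,\gamma)$. The function $\widehat N$ is nonincreasing, so for $1\le k\le k_0$ we may put
\begin{equation*}
a_k:=\lim_{T\downarrow\tau_k}\widehat N(T),\qquad b_k:=\widehat N(\tau_k),\qquad d_k:=\lim_{T\uparrow\tau_k}\widehat N(T).
\end{equation*}
Then $d_1=+\infty$. We also put $d_{k_0+1}:=0$.

\subsection{Main Results}

The first theorem settles the existence question for every $M>0$.

\begin{theorem}\label{T1}
Let $1\le k\le k_0$. Then $d_{k+1}<a_k<b_k\le d_k$, and $b_k<d_k$ if $k\ge2$. For $M\in(0,+\infty)$ the following holds.
\begin{itemize}
\item[(i)] If $d_{k+1}<M<a_k$, then $T:=\widehat t(M)\in(\tau_k,\tau_{k+1})$ and optimal regions exist. The regions $\omega_1,\dots,\omega_k$ are unique up to null sets: $\omega_j$ is the superlevel set of measure $m$ of $|e^{\Delta(T-\tau_j)}y(T)|$, where $y(T)$ is the optimal final state.
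\item[(ii)] If $a_k\le M<b_k$, then $\widehat t(M)=\tau_k$ and there are no optimal regions.
\item[(iii)] If $b_k\le M\le d_k$, then $\widehat t(M)=\tau_k$ and optimal regions exist.
\end{itemize}
Moreover, $d_k-b_k\le Cm\,(d_k-a_k)$ for $k\ge2$, with $C$ independent of $m$, and $b_1=+\infty$ if $m$ is small.
\end{theorem}

We add three comments.
\begin{itemize}
\item For fixed regions the minimal norm is right continuous in $T$ \cite[Proposition 3.4]{XY}. Optimizing the regions destroys this property at each of $\tau_1,\dots,\tau_{k_0}$. An impulse on a finely divided set can overshoot there and leave the averaging to diffusion. This takes an arbitrarily short time, but it cannot be done at the instant $\tau_k$ itself. For small actuators, case (ii) fills all of the plateau $[a_k,d_k]$, $k\geq 2$, except for a fraction $O(m)$.

\item For controls that act continuously in time, actuators of given measure have been optimized under several criteria; see \cite{AW,GXY,MP,PTZ}. Numerical evidence of ill-posedness for null controls is given in \cite{MP}. For impulse controls with a quadratic cost, the choice of a best region is raised in \cite{TWZ}. Relaxing sets to densities, and returning to sets by analyticity, is a known method \cite{GXY,PTZ}, and (i) is an application of it. We know of no earlier counterpart of the splitting (ii)--(iii).

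\item At $M=a_k$ the relaxed problem replaces $\omega_k$ by a continuous density $\theta$, which is given in Proposition \ref{edge}. The set $Z:=\{0<\theta<1\}$ is open and nonempty. We call it the \emph{mixing zone}.
\end{itemize}

In case (ii) one has to trade time against the complexity of the regions. The second theorem gives the rate of exchange.

\begin{theorem}\label{T2}
Let $1\le k\le k_0$.
\begin{itemize}
\item[(i)] For each $M_0\in[a_k,b_k)$ there are $c,C,P_0>0$ such that, for all $M\in[a_k,M_0]$ and $P\ge P_0$,
\begin{equation}\label{law}
\frac{cL}{P^2}\le\widehat t_P(M)-\tau_k\le\frac{CL}{P^2},
\qquad L:=\log\Big(2+\frac1{M-a_k+P^{-2}}\Big).
\end{equation}
\item[(ii)] If $N=1$, then
\begin{equation}\label{const}
\lim_{P\to\infty}\frac{P^2}{\log P}\big(\widehat t_P(a_k)-\tau_k\big)=\frac{|Z|^2}{\pi^2}.
\end{equation}
\end{itemize}
\end{theorem}

The third theorem describes how the optimal regions of case (i) degenerate.

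\begin{theorem}\label{T3}
Let $1\le k\le k_0$, and let $\omega_k^M$ be the $k$-th optimal region for $M\in(d_{k+1},a_k)$. As $M\uparrow a_k$, the delay $s:=\widehat t(M)-\tau_k$ is comparable to $a_k-M$, and $\chi_{\omega_k^M}\to\theta$ weakly-$*$ in $L^\infty(\Omega)$. There is $c>0$ such that, for all $M$ close enough to $a_k$,
\begin{equation}\label{frag}
\Per(\omega_k^M)\ge c\,(a_k-M)^{-2/3}.
\end{equation}
\end{theorem}

\begin{itemize}
\item The diffusion length $\sqrt s$ would suggest the exponent $1/2$ in \eqref{frag}. The optimal region is therefore much finer than the scale that the heat flow resolves. We do not prove that $2/3$ is the best exponent. Fragmentation rates for a different shape problem, from population dynamics, are proved in \cite{MNP}.

\item The closest results on these two scales concern the Gaussian channel with amplitude constraint $A$, where $A$ plays the role of $s^{-1/2}$. Inputs within a negative power of $A$ of capacity need about $A\sqrt{\log A}$ atoms \cite{BD}. For the optimal input, $A^{4/3}$ atoms were predicted in \cite{AM}, and a lower bound of that order is proved in \cite{FBD}; see also \cite{HF}. Those results are about atomic measures on an interval, and we do not use them. Local matching of moments, which we use in Lemma \ref{build}, appears for Gaussian mixtures in \cite{MWY}.
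\end{itemize}

Section 2 solves the relaxed problem. Sections 3, 4 and 5 prove Theorems \ref{T1}, \ref{T2} and \ref{T3}, respectively. The Appendix proves a weighted inequality needed in Section 5.

\section{Fundamental properties of the relaxed problem}

Fix $1\le k\le k_0$. The letters $c,C$ denote positive constants that may depend on the fixed data and on $M_0$, but not on $M$, $P$, the delay $s$, the regions or the controls. Functions on $\Omega$ are extended by zero unless we say otherwise. We write $G_t$ for convolution on $\R^N$ with $p_t(x)=(4\pi t)^{-N/2}e^{-|x|^2/(4t)}$. The following facts are standard.
\begin{itemize}
\item[(F1)] For $t>0$, $e^{\Delta t}$ is injective, and it is compact from $L^1(\Omega)$ into $H_0^1(\Omega)\cap C_0(\Omega)$. Also $\|(I-e^{\Delta t})h\|\le\sqrt t\,\|\nabla h\|$ for $h\in H^1_0(\Omega)$.
\item[(F2)] If $\varphi=e^{\Delta t}f$ with $t>0$ and $f\ne0$, then $\varphi$ is real analytic and nonconstant in $\Omega$. Hence all level sets of $|\varphi|$ are null. The positive ones are compact and have finite $\mathcal H^{N-1}$ measure \cite[3.4.8]{F}. We denote by $\omega[\varphi]$ the set $\{|\varphi|>\kappa\}$ that has measure $m$. It is open and has finite perimeter.
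\item[(F3)] The kernel of $e^{\Delta t}$ is symmetric and lies between $0$ and $p_t(x-x')$. If $x$ stays in a compact subset of $\Omega$, then the two kernels differ by at most $Ce^{-c/t}$ for all $x'\in\Omega$. This follows from the maximum principle.
\item[(F4)] Perimeter is subadditive under unions and intersections, and $\|\chi_A(\cdot+h)-\chi_A\|_{L^1}\le|h|\Per(A)$; see \cite{AFP}.
\end{itemize}

Put $\Theta:=\{\theta\in L^\infty(\Omega):0\le\theta\le1,\ \int\theta\le m\}$ and
\[
\K:=\{\sqrt\theta\,h:\ \theta\in\Theta,\ \|h\|\le1\},\qquad q(\varphi):=\max_{\theta\in\Theta}\|\sqrt\theta\,\varphi\|.
\]
The set $\K$ is a continuous version of the unit ball of the norm introduced in \cite{AFS}. It contains $\chi_Ah$ whenever $|A|\le m$ and $\|h\|\le1$, and it contains the ball of radius $\sqrt{m/|\Omega|}$. The function $q$ is a norm equivalent to $\|\cdot\|$.

\begin{lemma}\label{hull}
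\begin{itemize}
\item[(i)] $\K$ is convex and weakly compact, $e^{\Delta t}\K\subset\K$ for $t\geq0$, and $\max_{v\in\K}\langle v,\varphi\rangle=q(\varphi)$.
\item[(ii)] If $\varphi\ne0$ and $v$ attains this maximum, then $v=\theta\varphi/q(\varphi)$ for some $\theta\in\Theta$ with $\int\theta\varphi^2=q(\varphi)^2$. If in addition $\varphi\ne0$ a.e., then $\int\theta=m$, and for some $\kappa>0$ we have $\theta=1$ on $\{|\varphi|>\kappa\}$ and $\theta=0$ on $\{|\varphi|<\kappa\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Riesz theorem, $v=\sqrt\theta h$ for some $h$ with $\|h\|\le1$ if and only if $\langle v,f\rangle\le\|\sqrt\theta f\|$ for all $f\in L^2(\Omega)$. The right side is concave and weakly-$*$ continuous in $\theta$. So such pairs $(\theta,v)$ form a convex compact set, and $\K$ is its projection. By (F3) and Jensen's inequality, $\int\theta(e^{\Delta t}f)^2\le\int(e^{\Delta t}\theta)f^2$ and $e^{\Delta t}\theta\in\Theta$. Hence $e^{\Delta t}\K\subset\K$.

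Next, $\langle\sqrt\theta h,\varphi\rangle\le\|\sqrt\theta\varphi\|\le q(\varphi)$. For $\varphi\neq0$, equality holds throughout exactly when $\theta$ is a maximizer and $h=\sqrt\theta\varphi/q(\varphi)$. If $\varphi\ne0$ a.e., choose $\kappa>0$ with $|\{|\varphi|>\kappa\}|\le m\le|\{|\varphi|\ge\kappa\}|$. Then $\int\theta\varphi^2\le\int(\varphi^2-\kappa^2)_++\kappa^2m$. Equality holds exactly for the densities described in (ii), and such densities exist.
\end{proof}

For $T\in[\tau_k,\gamma]$, $M\ge0$ and $v=(v_1,\dots,v_k)\in\K^k$, let
\[
Y_k(T,M,v):=e^{\Delta T}y_0-M\sum_{j=1}^ke^{\Delta(T-\tau_j)}v_j,\qquad D_k(T,M):=\min_{v\in\K^k}\|Y_k(T,M,v)\|.
\]
We also put $Y_0:=e^{\Delta T}y_0$. Regions and controls correspond to $v_j=-\chi_{\omega_j}u_j/M$. The function $D_k(T,\cdot)$ is convex, nonincreasing and $k$-Lipschitz. It is at least $r$ at $0$, and it vanishes at $\overline M:=\|y_0\|\sqrt{|\Omega|/m}$. Thus there is exactly one number $R_k(T)$ with $D_k(T,R_k(T))=r$. It is positive for $T<\gamma$, and $R_k(\gamma)=0$. Convexity on $[M,\overline M]$ gives
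\begin{equation}\label{cvx}
r\,\big(R_k(T)-M\big)\le\overline M\,\big(D_k(T,M)-r\big)\qquad\text{for }0\le M\le R_k(T).
\end{equation}

\begin{lemma}\label{lip}
For $\tau_k\le T<T+s\le\gamma$ we have $cs\le R_k(T)-R_k(T+s)\le Cs$.
\end{lemma}

\begin{proof}
Free decay gives $D_k(T+s,R_k(T))\le re^{-\lambda_1s}$. Hence $k(R_k(T)-R_k(T+s))\ge r(1-e^{-\lambda_1s})$. Since $T\ge\tau_1>0$, we also have
\begin{equation}\label{shift}
Y_k(T+s,M,v)=Y_k(T,M,e^{\Delta s}v)+O(s)\quad\text{in }L^2(\Omega).
\end{equation}
By Lemma \ref{hull}(i) it follows that $D_k(T,R_k(T+s))\le r+Cs$. Now apply \eqref{cvx}.
\end{proof}

Let $T\in[\tau_k,\gamma)$ and $M=R_k(T)$. The convex set $Y_k(T,M,\K^k)$ has a unique point $z$ of least norm, and $\|z\|=r$. Every point $Y$ of this set satisfies $\langle Y,z\rangle\ge\|z\|^2$. So each minimizer $v$ satisfies
\begin{equation}\label{max}
\langle v_j,\varphi_j\rangle=q(\varphi_j),\qquad\varphi_j:=e^{\Delta(T-\tau_j)}z,\qquad1\le j\le k.
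\end{equation}
By Lemma \ref{hull}(ii) and (F2),
\begin{equation}\label{classical}
v_j=\chi_{\omega[\varphi_j]}\,\varphi_j/q(\varphi_j)\qquad\text{whenever }\tau_j<T.
\end{equation}
For $T>\tau_k$ the minimizer is therefore unique and comes from regions in $\mathcal O$. Hence $\widehat N=R_k$ on $(\tau_k,\min\{\tau_{k+1},\gamma\})$, and Lemma \ref{lip} gives
\begin{equation}\label{ad}
a_k=R_k(\tau_k)>R_k(\min\{\tau_{k+1},\gamma\})=d_{k+1}.
\end{equation}

From now on, $z$, $\varphi_j$ and $v$ refer to the case $T=\tau_k$, $M=a_k$. In particular $\varphi_k=z$.

\begin{proposition}\label{edge}
The minimizer $v$ is unique. Put $g:=z+a_kv_k$ and $\mu:=a_k/q(z)$.
\begin{itemize}
\item[(i)] There is $\kappa>0$ such that
\[
\theta:=\min\Big\{1,\frac1\mu\Big(\frac{|g|}\kappa-1\Big)_+\Big\}
\]
satisfies $\int\theta=m$, $\int\theta z^2=q(z)^2$, $a_kv_k=\mu\theta z$ and $g=(1+\mu\theta)z$.
\item[(ii)] The set $Z=\{0<\theta<1\}=\{\kappa<|g|<(1+\mu)\kappa\}$ is open, nonempty and relatively compact in $\Omega$. We have $z=\kappa\operatorname{sgn}g$ on $Z$, and $z\in H_0^1(\Omega)\cap C_0(\Omega)$.
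\item[(iii)] Let $s_n\downarrow0$, $M_n\to a_k$ and $v^n\in\K^k$. Suppose that $Y^n:=Y_k(\tau_k+s_n,M_n,v^n)\in B_r(0)$. Then $v^n\to v$ weakly, $Y^n\to z$ strongly, and $Y_{k-1}(\tau_k,M_n,(v^n_j)_{j<k})\to g$ uniformly.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{classical}, $z$ determines $v_1,\dots,v_{k-1}$. It then determines $g=Y_{k-1}(\tau_k,a_k,(v_j)_{j<k})$, and hence $v_k$.

By \eqref{max} and Lemma \ref{hull}(ii), $a_kv_k=\mu\theta z$ for some maximizing $\theta\in\Theta$. Thus $g=(1+\mu\theta)z\ne0$. Since $g$ is in the range of $e^{\Delta(\tau_k-\tau_{k-1})}$, (F2) shows that $g\ne0$ a.e., and so $z\ne0$ a.e. Take $\kappa$ from Lemma \ref{hull}(ii). Where $|z|<\kappa$ we have $\theta=0$ and $|g|<\kappa$. Where $|z|>\kappa$ we have $\theta=1$ and $|g|>(1+\mu)\kappa$. Elsewhere $|g|=(1+\mu\theta)\kappa$. This proves (i). It also shows that $z$ is an odd Lipschitz function of $g\in H^1_0(\Omega)\cap C_0(\Omega)$. Since $\int\theta>0$, we have $\max|g|>\kappa$, while $g=0$ on $\partial\Omega$. So $Z\neq\varnothing$, and (ii) follows.

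In (iii), let $v'$ be the weak limit of a subsequence of $v^n$. The semigroup is self-adjoint and strongly continuous, so $Y^n\to Y_k(\tau_k,a_k,v')$ weakly along this subsequence. The limit lies in $B_r(0)$, so $v'=v$. Since $\|Y^n\|\le\|z\|$, the convergence of $Y^n$ is strong. The last assertion follows from (F1).
\end{proof}

\section{Existence and non-existence of optimal regions}

\subsection{The problem at an impulse instant}

For $h\in L^2(\Omega)$ and measurable $A\subset\Omega$, put $p:=\|\chi_Ah\|$. Then
\begin{equation}\label{last}
\min_{\|u\|\le M}\|h+\chi_Au\|^2=\|h\|^2-p^2+(p-M)_+^2,
\end{equation}
and the minimum is attained when $\chi_Au=-\beta\chi_Ah$ with a suitable $\beta\in[0,1]$. The right side is nonincreasing in $p$, and $p\le q(h)$ if $|A|\le m$. We therefore define
\begin{gather*}
F_M(h):=\big(\|h\|^2-q(h)^2+(q(h)-M)_+^2\big)^{1/2},\\
E_k(M):=\min_{v'\in\K^{k-1}}F_M\big(Y_{k-1}(\tau_k,M,v')\big).
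\end{gather*}
By (F1), the map $(M,v')\mapsto Y_{k-1}(\tau_k,M,v')$ is continuous into $L^2(\Omega)$ when $\K^{k-1}$ has the weak topology. So the minimum exists, and $E_k$ is continuous. Clearly $E_k$ is nonincreasing, $E_k(0)>r$, and
\begin{equation}\label{Elow}
\|y(\tau_k;\omega,u)\|\ge E_k(M)\qquad\text{for all }\omega\in\mathcal O,\ u\in\mathcal U_M.
\end{equation}

\begin{lemma}\label{inst}
The following are equivalent: {\rm(a)} $y(\tau_k;\omega,u)\in B_r(0)$ for some $\omega\in\mathcal O$ and $u\in\mathcal U_M$; {\rm(b)} $E_k(M)\le r$; {\rm(c)} $M\ge b_k$.
\end{lemma}

\begin{proof}
By \eqref{Elow}, (a) implies (b). Assume (b). After decreasing $M$, we may suppose that $E_k(M)=r$, and then $M>0$. Take a minimizer $v'$ and put $h:=Y_{k-1}(\tau_k,M,v')\ne0$. Let $\omega_k:=\omega[h]$, and let $u_k$ be a minimizer in \eqref{last} for $A=\omega_k$. Then $\|h+\chi_{\omega_k}u_k\|=F_M(h)=r$.

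Now freeze $\omega_k$ and $u_k$. By \eqref{last} and the definition of $E_k$, the point $v'$ minimizes $\|Y_{k-1}(\tau_k,M,\cdot)+\chi_{\omega_k}u_k\|$ over $\K^{k-1}$, and the minimum is $r>0$. The argument for \eqref{max} and \eqref{classical} shows that each $v'_j$ vanishes outside an open set of measure $m$. This gives (a).

The set of $M$ satisfying (b) is a closed half-line or is empty. Its infimum is $\widehat N(\tau_k)=b_k$, so (b) is equivalent to (c).
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

{\itshape Step 1. The inequalities.} We have $d_{k+1}<a_k$ by \eqref{ad}. Suppose that $b_k\le a_k$. By Lemma \ref{inst}, some minimizer for $D_k(\tau_k,a_k)$ then has a last component that vanishes outside a set of measure at most $m$. But the only minimizer has $v_k\ne0$ on $\{\theta>0\}$, and $|\{\theta>0\}|>\int\theta=m$ because $|Z|>0$. Hence $a_k<b_k$.

Let $k\ge2$. Since $d_k=R_{k-1}(\tau_k)$, some $h=Y_{k-1}(\tau_k,d_k,v')$ has norm $r$. Then $E_k(d_k)\le F_{d_k}(h)<r$, and the continuity of $E_k$ gives $b_k<d_k$.

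{\itshape Step 2. Proof of (i).} Let $\tau_k<T\le\min\{\tau_{k+1},\gamma\}$. If a control in $\mathcal U_M$ reaches $B_r(0)$ before time $T$, we drop its later impulses, and free decay gives $D_k(T,M)<r$. Therefore
\begin{equation}\label{early}
M\le R_k(T)\quad\Longrightarrow\quad\widehat t(M)\ge T.
\end{equation}
Let $d_{k+1}<M<a_k$. By Lemma \ref{lip} and \eqref{ad}, $M=R_k(T)$ for exactly one $T\in(\tau_k,\min\{\tau_{k+1},\gamma\})$. By \eqref{classical} and \eqref{early}, $\widehat t(M)=T$ and the sets in \eqref{classical} are optimal.

Let $\omega$ be any sequence of optimal regions, and let $u\in\mathcal U_M$ reach $B_r(0)$ at time $T$. Then $(-\chi_{\omega_j}u_j/M)_{j\le k}$ is the unique minimizer for $D_k(T,M)$. So, up to a null set, $\omega_j$ contains the superlevel set in \eqref{classical}. Since $|\omega_j|\le m$, the two sets agree up to a null set.

{\itshape Step 3. Proof of (ii) and (iii).} Let $a_k\le M\le d_k$. By Step 2 and monotonicity in $M$, we have $\widehat t(M)\le T$ for all $T>\tau_k$. We also have $\widehat t(M)\ge\tau_k$. For $k\ge2$ this is \eqref{early} with index $k-1$, and for $k=1$ it follows from $\gamma>\tau_1$. Thus $\widehat t(M)=\tau_k$. Since each $t^*(M;\omega)$ is attained, optimal regions exist exactly when (a) of Lemma \ref{inst} holds, that is, when $M\ge b_k$.

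{\itshape Step 4. Dependence on $m$.} In this step the constants do not depend on $m$. Every element of $\K$ has $L^1$ norm at most $\sqrt m$. So, by (F1), each $h=Y_{k-1}(\tau_k,M,v')$ with $M\le\overline M$ satisfies $\|h\|_{L^\infty}\le C$, and hence $q(h)^2\le Cm$. For $k=1$ the function $h$ does not depend on $M$, and we get $E_1(M)^2\ge\|e^{\Delta\tau_1}y_0\|^2-Cm$ for all $M$. Thus $b_1=+\infty$ for small $m$.

Let $k\ge2$. From $E_k(b_k)=r$ we get $D_{k-1}(\tau_k,b_k)\le r+Cm$. By \eqref{cvx}, $d_k-b_k\le C\sqrt m$. On the other hand, $0<\|e^{\Delta\tau_k}y_0\|-r\le Cd_k\sqrt m$, so $d_k\sqrt m\ge c$. Let $M=(1-\varepsilon)d_k$ with $0<\varepsilon\le1/2$. By convexity, $D_{k-1}(\tau_k,M)\le r+\varepsilon\|y_0\|$. The set $M\K$ contains the ball of radius $M\sqrt{m/|\Omega|}\ge c$. So $D_k(\tau_k,M)\le r$ for some $\varepsilon$ independent of $m$. Hence $d_k-a_k\ge\varepsilon d_k\ge c/\sqrt m$, and $d_k-b_k\le Cm(d_k-a_k)$. \qed

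\begin{remark}
The bound \eqref{Elow} does not use that the regions are open. So in case (ii) there are no optimal regions even among measurable sets. Also, by \eqref{last}, $b_1=+\infty$ exactly when condition (C1) of \cite{XY} holds for every admissible $\omega_1$, that is, when no impulse of any size puts $y(\tau_1)$ in $B_r(0)$. Then $\widehat t(M)=\tau_1$ for all $M\ge a_1$, although $t^*(M;\omega)>\tau_1$ for all $M$ and $\omega$.
\end{remark}

\section{The minimal time under a perimeter constraint}

In this section $M=a_k+\delta\in[a_k,M_0]$, and all delays satisfy $s<\min\{1,\tau_{k+1}-\tau_k,\gamma-\tau_k\}$.

\subsection{Some auxiliary estimates}

We first describe the controls used for the upper bounds. Let $A\subset\Omega$ be open and nonempty, with $|A|\le m$ and $\chi_A=\theta$ a.e.\ outside $Z$. Take $\omega_j=\omega[\varphi_j]$ for $j<k$, $\omega_k=A$, and a fixed small ball for $j>k$. Only the perimeter of $\omega_k$ depends on $A$; the others are fixed and finite. For $\beta\ge0$ put
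\[
u_j=-(1+\beta)a_kv_j\ \ (j<k),\qquad u_k=-(1+\beta)\mu\chi_Az,\qquad u_j=0\ \ (j>k).
\]
Since $|z|=\kappa$ on $Z$, we have $\int\chi_Az^2\le\int\theta z^2=q(z)^2$. Hence $u\in\mathcal U_{(1+\beta)a_k}$, and
\begin{equation}\label{trial}
y(\tau_k)=Y_k\big(\tau_k,(1+\beta)a_k,v\big)-(1+\beta)\mu f,\qquad f:=(\chi_A-\theta)z.
\end{equation}

\begin{lemma}\label{build}
There is $C_0\ge1$ with the following property. For every integer $n\ge1$ and $s>0$ with $ns\le1$, there is a set $A$ as above such that
\[
\Per(A)\le C_0\sqrt{n/s},\qquad\|e^{\Delta s}f\|\le C(e^{-n}+e^{-c/s}).
\]
The constants do not depend on $n$.
\end{lemma}

\begin{proof}
Put $R:=\sqrt{ns}$, and take a grid of open cubes $Q$ of side $\ell:=R/(5\sqrt N)$. Let $Z_\pm:=Z\cap\{\pm g>0\}$, and let $V$ be one of the nonempty sets $Q\cap Z_\pm$. We use a classical argument from Markov's moment problem \cite{KN}. The vectors
\[
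\Big(\Big(\int_V\vartheta\,x^\alpha\Big)_{|\alpha|\le n},\ \int_V\vartheta\,x_1^{n+1}\Big),\qquad 0\le\vartheta\le1,
\]
form a compact convex set. Among all $\vartheta$ with the same moments of order at most $n$ as $\theta$, choose one that maximizes the last coordinate. Its vector is not an interior point, so it lies on a supporting hyperplane. Thus $\vartheta$ maximizes $\int_V\vartheta p$ over all $0\le\vartheta\le1$, for some polynomial $p\ne0$ of degree at most $n+1$. Hence $\vartheta=\chi_{\{p>0\}}$ a.e.\ on $V$.

Let $A$ be the union of all these sets $V\cap\{p>0\}$ and of $\{|g|>(1+\mu)\kappa\}$. It is open, $|A|=m$, and $\chi_A=\theta$ a.e.\ outside $Z$. A line parallel to an axis meets $Q\cap\{p>0\}$ in at most $n+2$ intervals, so this set has perimeter at most $2N(n+2)\ell^{N-1}$. At most $C\ell^{-N}$ cubes meet $Z$. We take the union over the cubes first and then intersect with $Z_\pm$. By (F2) and (F4) this gives $\Per(A)\le C+Cn/\ell\le C_0\sqrt{n/s}$.

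Since $z$ is constant on each $V$, the function $f$ is orthogonal on each $Q$ to all polynomials of degree at most $n$. Let $x_Q$ be the center of $Q$, $x'\in Q$ and $x\in\R^N$. For every real unit vector $e$ and complex $|\zeta|\le R$,
\[
(4\pi s)^{N/2}\,|p_s(x-x_Q-\zeta e)|\le e^{n/4}e^{-|x-x_Q|^2/(8s)}\le e^{3n/8}e^{-|x-x'|^2/(16s)}.
\]
Also $|x'-x_Q|\le R/5$. By Cauchy's estimates, $x'\mapsto p_s(x-x')$ differs on $Q$ from its Taylor polynomial of degree $n$ at $x_Q$ by at most $5^{-n}e^{3n/8}(4\pi s)^{-N/2}e^{-|x-x'|^2/(16s)}$. As $|f|\le\kappa$, integration in $x'$ gives $|G_sf|\le2^N\kappa e^{-n}$. Since $f$ is supported in $\overline Z$, (F3) completes the proof.
\end{proof}

The next two lemmas are used for the lower bounds.

\begin{lemma}\label{reg}
Let $h\in H^1_0(\Omega)\cap L^\infty(\Omega)$, $P\ge\max\{1,\Per(A)\}$ and $0<t\le1$. Then
\[
\|(I-e^{\Delta t})h\|+\|(I-e^{\Delta t})(\chi_Ah)\|\le C\big(\|\nabla h\|+\|h\|_{L^\infty}\big)(P^2t)^{1/4}.
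\]
\end{lemma}

\begin{proof}
Let $\widetilde\chi$ be a mollification of $\chi_A$ at scale $\sqrt t$. Then $\|\chi_A-\widetilde\chi\|^2\le CP\sqrt t$ by (F4), and $\|\nabla\widetilde\chi\|^2\le\|\nabla\widetilde\chi\|_{L^\infty}\|\nabla\widetilde\chi\|_{L^1}\le CP/\sqrt t$. Apply (F1) to $h$ and $\widetilde\chi h$, and use $\|I-e^{\Delta t}\|\le1$ for $(\chi_A-\widetilde\chi)h$.
\end{proof}

\begin{lemma}\label{stab}
Let $\omega\in\mathcal O$ and $u\in\mathcal U_M$ satisfy $y(\tau_k+s)\in B_r(0)$. Put $\varepsilon:=\delta+s$ and $\psi:=y(\tau_k)-z$. Then
\[
\|e^{\Delta s}\psi\|\le C\varepsilon^{1/2},\qquad\big\|\psi-\big(y(\tau_k^-)-z-\mu\chi_{\omega_k}z\big)\big\|\le C\varepsilon^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $v'_j:=-\chi_{\omega_j}u_j/M$. By \eqref{shift}, $y(\tau_k+s)=Y_k(\tau_k,a_k,e^{\Delta s}v')+O(\varepsilon)$. By \eqref{max} it follows that
\[
\langle y(\tau_k+s),z\rangle\ge r^2-C\varepsilon+a_k\sum_{j=1}^ke_j,\qquad e_j:=q(\varphi_j)-\langle e^{\Delta s}v'_j,\varphi_j\rangle.
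\]
Each $e_j$ is nonnegative by Lemma \ref{hull}(i). Since $\|y(\tau_k+s)\|\le r=\|z\|$, we get
\[
\|y(\tau_k+s)-z\|^2+2a_ke_k\le C\varepsilon.
\]
As $z\in H_0^1(\Omega)$, we have $\|z-e^{\Delta s}z\|\le C\sqrt s$. This gives the first estimate, and also $q(z)-\langle v'_k,z\rangle\le C\sqrt\varepsilon$. Hence
\[
\|v'_k-\chi_{\omega_k}z/q(z)\|^2\le2-2\langle v_k',z\rangle/q(z)\le C\sqrt\varepsilon.
\]
The second estimate follows, because $y(\tau_k)=y(\tau_k^-)-Mv_k'$ and $M/q(z)=\mu+O(\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}(i)}

Note that $\log2\le L\le\log(2+P^2)$.

{\itshape Step 1. The upper bound.} By \eqref{max}, the derivative of $\|Y_k(\tau_k,(1+\beta)a_k,v)\|^2$ at $\beta=0$ is $-2a_k\sum_jq(\varphi_j)<0$. Take $\beta=\min\{\beta_0,\delta/a_k\}$ with a small fixed $\beta_0$. Then this norm is at most $r-c\delta$, and the control in \eqref{trial} belongs to $\mathcal U_M$. With the set of Lemma \ref{build}, we get for small $s$
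\[
\|y(\tau_k+s)\|\le(r-c\delta)e^{-\lambda_1s}+C(e^{-n}+e^{-c/s})\le r-c(\delta+s)+Ce^{-n}.
\]
Choose $n=\lceil C_1L\rceil$ and $s=C_0^2n/P^2$, so that $\Per(A)\le P$. We have $\delta+s\ge\delta+P^{-2}\ge e^{-L}$ and $e^{-n}\le2^{1-C_1}e^{-L}$. Fix $C_1$ so large that the right side above is at most $r$. For large $P$, the delay $s$ is small, $ns\le1$, and the other regions have perimeter at most $P$. Thus $\widehat t_P(M)-\tau_k\le s\le CL/P^2$.

{\itshape Step 2. A first lower bound.} Let $\omega$ have perimeters at most $P$, and let $u\in\mathcal U_M$ reach $B_r(0)$ at time $\tau_k+s$. Then $s>0$ by Theorem \ref{T1}(ii). We may assume that $s\le L/P^2$. By Lemma \ref{inst}, $\eta:=(E_k(M_0)-r)/2>0$.

Let $\zeta$ be the point of least norm in the convex set $\{y(\tau_k;\omega,u'):u'\in\mathcal U_M\}$. By \eqref{Elow}, $\|\zeta\|\ge r+2\eta$. By \eqref{last}, $\zeta=h-\beta\chi_{\omega_k}h$ with $\beta\in[0,1]$, where $h$ is the corresponding state at $\tau_k^-$. By (F1), $h$ is bounded in $H_0^1\cap L^\infty$. Since $\langle y(\tau_k),\zeta\rangle\ge\|\zeta\|^2$, Lemma \ref{reg} gives
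\[
r\|\zeta\|\ge\langle y(\tau_k),e^{\Delta s}\zeta\rangle\ge\|\zeta\|^2-C(P^2s)^{1/4}.
\]
Hence $P^2s\ge c_0>0$. This proves the lower bound in \eqref{law} when $L\le L_0$, for any fixed $L_0$.

{\itshape Step 3. The lower bound for $L>L_0$.} If $L_0$ is large, then
\[
\varepsilon=\delta+s\le L(\delta+P^{-2})\le2Le^{-L}\le e^{-L/2}.
\]
The function $\psi$ of Lemma \ref{stab} satisfies $2\eta\le\|\psi\|\le C$. Let $t=c_1/P^2$ with $c_1\le c_0$, so that $t\le s$. By Lemmas \ref{reg} and \ref{stab},
\[
\|(I-e^{\Delta t})\psi\|\le Cc_1^{1/4}+C\varepsilon^{1/4}\le\eta,
\]
once $c_1$ is fixed small and $L_0$ large. The logarithmic convexity of $t\mapsto\|e^{\Delta t}\psi\|$ now gives
\[
\eta\le\|e^{\Delta t}\psi\|\le\|\psi\|^{1-t/s}\|e^{\Delta s}\psi\|^{t/s}\le Ce^{-Lt/(4s)}.
\]
Therefore $s\ge cLt=cc_1L/P^2$. \qed

\subsection{Proof of Theorem \ref{T2}(ii)}

Now $\Omega$ is an interval and $Z$ is a finite union of intervals. On the closure of each of them, $\theta$ is smooth, and at the end points it equals $0$ or $1$. Fix $\eta\in(0,1)$; the constants below may depend on it.

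{\itshape Step 1. The upper bound.} For large $K$ put
\[
A:=\{x\in Z:\operatorname{dist}(Kx,2\pi\mathbb Z)<\pi\theta(x)\}\cup\{|g|>(1+\mu)\kappa\}.
\]
The function $\operatorname{dist}(Kx,2\pi\mathbb Z)-\pi\theta(x)$ is strictly monotone between consecutive multiples of $\pi/K$. So $\Per(A)\le K|Z|/\pi+C_2$. On a component $I$ of $Z$ we have
\[
\chi_A-\theta=\sum_{n\ne0}\frac{\sin(\pi n\theta(x))}{\pi n}e^{inKx}\quad\text{a.e.},
\]
with uniformly bounded symmetric partial sums. Hence
\[
\int_I(\chi_A-\theta)e^{-i\xi x}dx=\sum_{n\ne0}\frac1{2\pi in}\int_I\big(e^{i\Phi_+}-e^{i\Phi_-}\big)dx,\qquad\Phi_\pm:=(nK-\xi)x\pm\pi n\theta(x).
\]
Let $|\xi|\le(1-\eta)K$. Then $|\Phi_\pm'|\ge\eta|n|K/2$ and $|\Phi_\pm''|+|\Phi_+'-\Phi_-'|\le C|n|$. Moreover, $e^{i\Phi_+}=e^{i\Phi_-}$ at the ends of $I$. One integration by parts therefore bounds the last integral by $C/(|n|K^2)$. Since $z$ is constant on $I$, the function $f$ in \eqref{trial} satisfies
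\begin{equation}\label{gap}
|\widehat f(\xi)|\le CK^{-2}\qquad\text{for }|\xi|\le(1-\eta)K.
\end{equation}
The case $\xi=0$ of the computation gives $|A|=m+O(K^{-2})$. Some component of $A$ lies in $Z$ and has length at least $c/K$. We shorten it by $O(K^{-2})$ to get $|A|\le m$. This preserves \eqref{gap} and the perimeter.

Take $\beta=0$ in \eqref{trial} and $s:=(1-\eta)^{-2}K^{-2}\log K$. Then $e^{-2s\xi^2}\le K^{-2}$ for $|\xi|\ge(1-\eta)K$. Also $\widehat z\in L^1(\R)$, because $z\in H^1(\R)$. By \eqref{gap} and Plancherel's theorem, $|\langle z,G_{2s}f\rangle|+|\langle f,G_{2s}f\rangle|\le CK^{-2}$. With (F3) this gives
\[
\|y(\tau_k+s)\|^2=\|e^{\Delta s}(z-\mu f)\|^2\le r^2e^{-2\lambda_1s}+CK^{-2}\le r^2
\]
for large $K$. Choose $K=\pi(P-C_2)/|Z|$. The upper limit in \eqref{const} is then at most $(1-\eta)^{-2}|Z|^2/\pi^2$.

{\itshape Step 2. The lower bound.} We use H\"ormander's form of Bohr's inequality \cite{H}. If a real function $F$ on $\R$ satisfies $-\alpha_1\le F\le\alpha_2$ with $\alpha_1,\alpha_2>0$, and its Fourier transform vanishes on $(-1,1)$, then
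\begin{equation}\label{bohr}
\Big|\int_JF\Big|\le\frac{2\pi\alpha_1\alpha_2}{\alpha_1+\alpha_2}\qquad\text{for every bounded interval }J.
\end{equation}
Take a sequence $P\to\infty$, with regions, controls in $\mathcal U_{a_k}$ and hitting times $\tau_k+s$, along which $P^2s/\log P$ tends to the lower limit in \eqref{const}. By part (i), $\log(1/s)\sim2\log P$. Up to a null set, $\omega_k$ is a union of at most $P/2$ intervals. Put
\[
f:=(\chi_{\omega_k}-\theta)z,\qquad K^2:=(1-\eta)\frac{\log(1/s)}{2s}.
\]
Let $\Pi$ be the projection onto the Dirichlet eigenfunctions with eigenvalues at most $K^2$. By Lemma \ref{stab} and Proposition \ref{edge}, $\|\psi+\mu f\|\to0$ and $\|\Pi\psi\|\le Ce^{sK^2}\sqrt s=Cs^{\eta/2}$. Hence $\|\Pi f\|\to0$. In particular, $\chi_{\omega_k}\to\theta$ weakly in $L^2(Z)$.

Extend $f$ and $\Pi f$ to $\R$ by odd reflections. The Fourier transform of $f-\Pi f$ then vanishes on $(-K,K)$. Moreover,
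\[
\int_Z\int_\R|\Pi f(x+\xi/K)|^2\frac{d\xi}{1+\xi^2}\,dx\le2\pi\|\Pi f\|^2\to0.
\]
Along a subsequence, the inner integral tends to zero for a.e.\ $x\in Z$. Fix such an $x$, and let $X$ be any weak-$*$ limit point of $\chi_{\omega_k}(x+\cdot/K)$. Then $z(x)(X-\theta(x))$ is a limit of $(f-\Pi f)(x+\cdot/K)$ in the tempered distributions. So \eqref{bohr} applies to $F=X-\theta(x)$, with $\alpha_1=\theta(x)$ and $\alpha_2=1-\theta(x)$. It shows that $X$ cannot equal $1$ on an interval longer than $2\pi\theta(x)$.

Let $l(x)$ be the length of the interval of $\omega_k$ that contains $x$, with $l(x)=0$ if there is none. We have shown that $\limsup Kl(x)\le2\pi\theta(x)$ for a.e.\ $x\in Z$. Thus, for each $\eta'>0$, we have $Kl\le2\pi\theta+\eta'$ on $Z$ outside a set of measure $o(1)$. Consequently
\[
\frac P{2K}\ge\int_{\omega_k}\frac{dx}{Kl(x)}\ge\int_Z\frac{\chi_{\omega_k}\,dx}{2\pi\theta+\eta'}-o(1)\longrightarrow\int_Z\frac{\theta\,dx}{2\pi\theta+\eta'}.
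\]
Letting $\eta'\to0$ gives $\liminf P/K\ge|Z|/\pi$. Since $sK^2\sim(1-\eta)\log P$, the lower limit in \eqref{const} is at least $(1-\eta)|Z|^2/\pi^2$. As $\eta$ is arbitrary, \eqref{const} follows. \qed

\section{Fragmentation of the optimal regions}

In the mixing zone, the optimality condition forces the heat flow to reverse the sign of a certain function. The next lemma will show that this requires an almost complete cancellation. Write $U_\rho:=\{x\in\R^N:|x|<\rho\}$.

\begin{lemma}\label{pos}
Let $\rho>0$. There are $c,C,t_0>0$, depending only on $\rho$ and $N$, such that for $0<t<t_0$, $\alpha:=t^{-1/3}/(2\rho)$ and every real $\sigma\in L^2(\R^N)$,
\[
\int_{U_\rho}e^{-\alpha|x|^2}\sigma\,G_t\sigma\,dx\ge-Ce^{-ct^{-1/3}}\|\sigma\|_{L^2(\R^N)}^2.
\]
\end{lemma}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{T3}]
Since $M=R_k(\tau_k+s)$, Lemma \ref{lip} shows that $s$ and $a_k-M$ are comparable. We index the optimal objects by $s$.

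{\itshape Step 1. Convergence.} Let $y$ be the optimal trajectory. Put $g_s:=y(\tau_k^-)$, $\phi_s:=e^{\Delta s}y(\tau_k+s)$ and $\mu_s:=M/q(\phi_s)$. Let $\chi_s$ be the characteristic function of $\omega_k^M=\{|\phi_s|>\kappa_s\}$. By \eqref{classical},
\begin{equation}\label{EL}
\phi_s=e^{2\Delta s}(g_s-\mu_s\chi_s\phi_s).
\end{equation}
By Proposition \ref{edge}(iii), $g_s\to g$ uniformly, $\phi_s\to z$ in $L^2(\Omega)$, $\mu_s\to\mu$, and $\chi_s\phi_s\to\theta z$ weakly. Since $z\ne0$ a.e., it follows that $\chi_s\to\theta$ weakly-$*$. Since $|Z|>0$, we have $|\{|z|>\kappa\}|<m<|\{|z|\ge\kappa\}|$. Convergence in measure then gives $\kappa_s\to\kappa$.

{\itshape Step 2. Sign reversal.} After a translation, and a change of the sign of $y_0$ if needed, we have $\overline{U_\rho}\subset Z\cap\{g>0\}$ for some $\rho>0$. There is $\eta>0$ such that, for small $s$,
\[
\kappa_s+\eta\le g_s\le(1+\mu_s)\kappa_s-\eta\quad\text{on }U_\rho.
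\]
Put $\sigma:=g_s-\kappa_s\chi_\Omega-\mu_s\chi_s\phi_s$ and $w:=G_{2s}\sigma$. Then $\|\sigma\|\le C$. By \eqref{EL} and (F3),
\[
w=\phi_s-\kappa_s+O(e^{-c/s})\quad\text{on }U_\rho.
\]
At points of $U_\rho$ where $\phi_s>\kappa_s$, we have $\sigma\le g_s-(1+\mu_s)\kappa_s\le-\eta$. At the other points of $U_\rho$, we have $\chi_s\phi_s\le0$, so $\sigma\ge\eta$. Hence
\[
|\sigma|\ge\eta\quad\text{and}\quad\sigma w\le-\eta|w|+C(1+|\sigma|)e^{-c/s}\qquad\text{on }U_\rho.
\]
Lemma \ref{pos} with $t=2s$ gives $\int_{U_\rho}e^{-\alpha|x|^2}|w|\le Ce^{-cs^{-1/3}}$. Since $\alpha\le Cs^{-1/3}$, there is $\rho'\in(0,\rho)$, independent of $s$, such that
\begin{equation}\label{small}
\int_{U_{\rho'}}|w|\le Ce^{-cs^{-1/3}}.
\end{equation}

{\itshape Step 3. Smallness at an earlier time.} Let $U:=U_{\rho'/2}$ and $\Psi(t):=(G_t\sigma)|_U\in L^2(U)$. This function is holomorphic on $\operatorname{Re}t>0$ and bounded there by $\|\sigma\|$. For $t\in[3s,4s]$ we have $G_t\sigma=G_{t-2s}w$, so \eqref{small} gives
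\[
\|\Psi(t)\|_{L^2(U)}\le Cs^{-N/2}\int_{U_{\rho'}}|w|+Ce^{-c/s}\le Ce^{-cs^{-1/3}}.
\]
By Hopf's lemma, the harmonic measure of $[3,4]$ in $\{\operatorname{Re}t>0\}\setminus[3,4]$ is at least $ct$ at each point $t\in(0,1]$. We rescale and apply the two-constants theorem to the subharmonic function $\log\|\Psi\|_{L^2(U)}$. This yields
\[
\|G_t\sigma\|_{L^2(U)}\le C\exp(-c\,t\,s^{-4/3}),\qquad0<t\le s.
\]
Take $t=\Lambda s^{4/3}$ with a large fixed $\Lambda$. Since $|\sigma|\ge\eta$ on $U$, we get for small $s$
\begin{equation}\label{osc}
\|(I-G_t)\sigma\|_{L^1(U)}\ge\eta|U|/2.
\end{equation}

{\itshape Step 4. The perimeter.} Write
\[
\sigma=(g_s-\kappa_s\chi_\Omega)-\mu_s\chi_s(\phi_s-\kappa_s)-\mu_s\kappa_s\chi_s.
\]
The first term converges in $L^2(\R^N)$. The second is bounded in $L^2(\R^N)$, and it tends to zero in $L^2(U_\rho)$ because $z=\kappa$ there. As $t\to0$, both contribute $o(1)$ to the left side of \eqref{osc}. By (F4), the third contributes at most $C\sqrt t\,\Per(\omega_k^M)$. Hence $\Per(\omega_k^M)\ge cs^{-2/3}$, which gives \eqref{frag}.
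\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{pos}]
Assume $\|\sigma\|_{L^2(\R^N)}=1$. In this proof $y$ denotes a point of $\R^N$. The function $w:=G_t\sigma$ is entire, and $w(\cdot+iy)$ has the Fourier transform $e^{-y\cdot\xi-t|\xi|^2}\widehat\sigma(\xi)$. Thus
\begin{equation}\label{growth}
\int|w(x+iy)|^2dx\le e^{|y|^2/(2t)}.
\end{equation}
Let $H(\zeta):=\exp(-\alpha\sum_j\zeta_j^2)$ and $F:=Hw$. The function $F$ is entire and has Gaussian decay in $x$, locally uniformly in $y$. So $F(\cdot+iy)$ has the Fourier transform $e^{-y\cdot\xi}\widehat F(\xi)$. With the unitary normalization, Plancherel's theorem gives
\[
\int H(x+iy)|w(x+iy)|^2dx=\int e^{-2y\cdot\xi-t|\xi|^2}\,\overline{\widehat\sigma(\xi)}\,\widehat F(\xi)\,d\xi.
\]
We multiply by $(\pi t)^{-N/2}e^{-|y|^2/t}$ and integrate in $y$. Fubini's theorem applies on the right because $\widehat\sigma\widehat F\in L^1$. We obtain the following instance of the Segal--Bargmann isometry \cite{B}:
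\begin{equation}\label{barg}
\int_{\R^N}e^{-\alpha|x|^2}\sigma w\,dx=(\pi t)^{-N/2}\iint\operatorname{Re}H(x+iy)\,|w(x+iy)|^2e^{-|y|^2/t}\,dx\,dy.
\end{equation}
Here $\operatorname{Re}H(x+iy)=e^{-\alpha|x|^2+\alpha|y|^2}\cos(2\alpha\,x\cdot y)$. This is positive for $|x|\le\rho$ and $|y|\le t^{1/3}$, because then $|2\alpha\,x\cdot y|\le1$.

Let $t$ be so small that $\alpha\le1/(4t)$. By \eqref{growth}, the part $|x|>\rho$ of the right side of \eqref{barg} is at most $2^Ne^{-\alpha\rho^2}$ in modulus. The part $|y|>t^{1/3}$ is at most
\[
(\pi t)^{-N/2}\int_{|y|>t^{1/3}}e^{-|y|^2/(4t)}dy\le8^{N/2}e^{-t^{-1/3}/8}.
\]
On the left side, the part $|x|>\rho$ is at most $e^{-\alpha\rho^2}$ in modulus. Since $\alpha\rho^2=\rho t^{-1/3}/2$, the lemma follows.
\end{proof}

\end{document}
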